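# An Elementary Proof of the Reconstruction Theorem for Locally Scrambled Classical Shadows

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the reconstruction theorem of Hu, Choi and You for classical shadow tomography. The theorem concerns tomographically complete snapshot ensembles that are invariant under on-site basis changes. It expresses the reconstruction map as a combination of partial traces, with coefficients fixed by the average subsystem purities of the snapshots. Our proof holds for every qudit dimension $d\ge2$ and needs the invariance only for the second moment. It evaluates a map on one product state, takes a trace, and inverts a $2\times2$ matrix. No Haar integral, Pauli expansion, representation theory or diagonalization of the measurement channel is involved. We obtain the original linear system for the coefficients, together with an equivalent system that has no fusion tensor. The original formula for the basis-averaged shadow norm follows in a few lines.

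## I. Introduction

Shadow tomography [1] aims to predict many properties of a quantum state from few copies of it. Classical shadow tomography [2] does this with randomized single-copy measurements and classical post-processing.

In each run, a random unitary $U$ acts on an $N$-qudit state $\rho$, a computational-basis measurement returns a string $b$, and the snapshot $\hat\sigma=U^\dagger|b\rangle\langle b|U$ is recorded. The mean snapshot is a linear function $\mathcal M[\rho]$ of the state. When $\mathcal M$ is invertible, $\mathcal M^{-1}[\hat\sigma]$ is an unbiased estimator of $\rho$. Hu, Choi and You [3] determined $\mathcal M^{-1}$ for *locally scrambled* ensembles [4], which have no preferred on-site basis. They showed that $\mathcal M^{-1}$, if it exists, is a combination of partial traces. Its coefficients $r_A$ solve a linear system built from the *entanglement feature* [5], the list of average snapshot purities $W_A$ in all regions $A$.

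However, the existing proofs pass through more structure than this statement needs. Ref. [3] computes $\mathcal M$ by Weingarten integration. The simplest proof we know of is that of Bu, Koh, Garcia and Jaffe [6], written for qubits. They diagonalize $\mathcal M$ in the Pauli basis, convert purities into eigenvalues, and convert the reciprocal eigenvalues back into coefficients $r_A$. This spectral description is now standard [7–9]. Schur's lemma provides another way to reach it, once the operator space has been decomposed into irreducible representations (see Ref. [10] for this method applied to group ensembles).

In this work, we go from the purities to the coefficients directly. The trace of $\mathcal M$ composed with a partial trace is, up to a power of $d$, an average purity. Taking such traces on both sides of $\mathcal M^{-1}\mathcal M=\mathrm{id}$ gives, for a complete locally scrambled ensemble,

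$$\sum_A r_A\,d^{|A\cap B|}\,W_{A\cap B}=d^{2|B|-N}\quad\text{for every region }B. \tag{1}$$

To our knowledge, this form of the reconstruction equation and this route to the theorem are new. The tools are older. The first half of the proof of Proposition I runs Nielsen's single-qudit argument [11] on all sites at once, and its conclusion is known from multipartite twirling [12]. Fixing a twirled channel by its trace, or entanglement fidelity, goes back to Ref. [13]. The view of $\mathcal M$ as an average of rank-one maps comes from operator frames [14].

Sec. II A contains the whole proof of the reconstruction theorem. Sec. II B treats the shadow norm, Sec. II C checks the result on two qudits, and Sec. II D compares the proofs. We conclude in Sec. III. The appendices recover two further known formulas, on which the main proof does not depend.

## II. Theoretical Framework

### A. Reconstruction Map from a Trace Identity

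Consider $N$ qudits of dimension $d\ge2$. Regions $A,B,C,D$ range over all subsets of $\Omega=\{1,\dots,N\}$. We write $\bar A$ for the complement and $\ominus$ for the symmetric difference.

A *prior snapshot ensemble* $\mathcal E_\sigma$ is a probability distribution of density matrices $\hat\sigma$, pure or mixed, with mean $d^{-N}\mathbb 1$. Its average is denoted by $\mathbb E$. In the protocol above, it is obtained by drawing $b$ uniformly and independently of $U$. Measuring $\rho$ samples the *posterior* ensemble $\mathcal E_{\sigma|\rho}$, which is the prior reweighted by $d^N\operatorname{Tr}(\hat\sigma\rho)$. The mean recorded snapshot is therefore $\mathcal M[\rho]$, where

$$\mathcal M[X]=d^N\,\mathbb E\,\hat\sigma\operatorname{Tr}(\hat\sigma X). \tag{2}$$

The ensemble is *tomographically complete* if $\mathcal M$ is invertible. Its entanglement feature is

$$W_C=\mathbb E\operatorname{Tr}\big[(\operatorname{Tr}_{\bar C}\hat\sigma)^2\big].$$

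The ensemble is *locally scrambled* if its distribution is unchanged by $\hat\sigma\to V^\dagger\hat\sigma V$ for every $V=V_1\otimes\cdots\otimes V_N\in\mathrm U(d)^N$. We need only the weaker condition

$$\mathbb E\,(V^\dagger\hat\sigma V)^{\otimes2}=\mathbb E\,\hat\sigma^{\otimes2}\quad\text{for all }V\in\mathrm U(d)^N. \tag{3}$$

Call a linear map $\Phi$ on operators *covariant* if $\Phi[VXV^\dagger]=V\Phi[X]V^\dagger$ for all such $V$. Eq. (3) allows us to replace $\hat\sigma$ by $V^\dagger\hat\sigma V$ in Eq. (2), so $\mathcal M$ is covariant. Linear combinations, products and inverses of covariant maps are covariant. So are the maps

$$\mathcal D_A[X]=X_A=(\operatorname{Tr}_{\bar A}X)\otimes\mathbb 1_{\bar A}/d^{|\bar A|}.$$

Let $\operatorname{tr}$ denote the trace of a linear map on the space of operators. The map $\mathcal D_A$ projects onto the operators supported in $A$, and

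$$\mathcal D_A\mathcal D_B=\mathcal D_{A\cap B},\qquad \mathcal D_\Omega=\mathrm{id},\qquad \operatorname{tr}\mathcal D_A=d^{2|A|}. \tag{4}$$

A rank-one map $X\mapsto Y\operatorname{Tr}(ZX)$ has trace $\operatorname{Tr}(ZY)$. Hence Eq. (2) gives the trace identity

$$\operatorname{tr}(\mathcal D_C\mathcal M)=d^N\,\mathbb E\operatorname{Tr}(\hat\sigma\hat\sigma_C)=d^{|C|}W_C. \tag{5}$$

Such traces determine a covariant map completely. To match the notation of Ref. [3], we abbreviate $\mathsf{Wg}_{B,C}=(d^2-1)^{-N}(-1/d)^{|B\ominus C|}$.

**Proposition I.** *Every covariant map has a unique expansion $\Phi=\sum_Bc_B\mathcal D_B$. Its coefficients are*

$$c_B=\sum_Cd^{2N-|B|-|C|}\,\mathsf{Wg}_{B,C}\operatorname{tr}(\mathcal D_C\Phi). \tag{6}$$

**Proof.** Let $\pi=|0\cdots0\rangle\langle0\cdots0|$. By covariance, any on-site unitary that commutes with $\pi$ also commutes with $\Phi[\pi]$. Phase gates show that $\Phi[\pi]$ is diagonal. Permutations of the levels $1,\dots,d-1$ of a site show that $\langle b|\Phi[\pi]|b\rangle$ depends only on the bits $x_i=\delta_{b_i,0}$. Every function of $N$ bits is a combination of the monomials $\prod_{i\in B}x_i$, and this monomial is the diagonal of $d^{|\bar B|}\pi_B$. Thus $\Phi[\pi]=\sum_Bc_B\pi_B$ for some numbers $c_B$.

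The covariant map $\Phi-\sum_Bc_B\mathcal D_B$ annihilates $\pi$, and therefore every pure product state. These states span all operators, so the map is zero.

By Eq. (4), $\operatorname{tr}(\mathcal D_C\Phi)=\sum_BG_{C,B}\,c_B$ with $G_{C,B}=d^{2|C\cap B|}$. This matrix factorizes over sites:

$$G=\begin{bmatrix}1&1\\1&d^2\end{bmatrix}^{\otimes N},\qquad G^{-1}=\frac1{(d^2-1)^N}\begin{bmatrix}d^2&-1\\-1&1\end{bmatrix}^{\otimes N}.$$

Reading off $(G^{-1})_{B,C}=d^{2N-|B|-|C|}\,\mathsf{Wg}_{B,C}$ gives Eq. (6) and uniqueness. ∎

We can now prove the theorem of Ref. [3], with Eq. (1) added to it.

**Proposition II (reconstruction theorem).** *Suppose that $\mathcal E_\sigma$ satisfies Eq. (3).*

*(a) The measurement channel is*

$$\mathcal M[\rho]=\sum_{B,C}d^{2N-|B|}\rho_B\,\mathsf{Wg}_{B,C}\,W_C. \tag{7}$$

*(b) Given numbers $r_A$, put $\mathcal R=d^N\sum_Ar_A\mathcal D_A$. The condition $\mathcal R\mathcal M=\mathrm{id}$ is equivalent to Eq. (1). It is also equivalent to*

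$$\sum_{A,C}r_A\,f_{A,B,C}\,W_C=\delta_{B,\Omega}\quad\text{for every }B, \tag{8}$$

*where $f_{A,B,C}=\sum_D\delta_{B,A\cap D}\,d^{3N-|D|}\,\mathsf{Wg}_{D,C}$ is the fusion coefficient of Ref. [3].*

*(c) These equations have a solution if and only if $\mathcal E_\sigma$ is tomographically complete. The solution is then unique and real, and $\mathcal M^{-1}=\mathcal R$.*

**Proof.** (a) Apply Proposition I to $\mathcal M$ and insert Eq. (5).

(b) The maps $\mathcal R\mathcal M$ and $\mathrm{id}$ are covariant. By Proposition I, they are equal exactly when $\operatorname{tr}(\mathcal D_B\mathcal R\mathcal M)=\operatorname{tr}\mathcal D_B=d^{2|B|}$ for every $B$. This is Eq. (1), because

$$\operatorname{tr}(\mathcal D_B\mathcal R\mathcal M)=d^N\sum_Ar_A\operatorname{tr}(\mathcal D_{A\cap B}\mathcal M)=d^N\sum_Ar_A\,d^{|A\cap B|}W_{A\cap B}.$$

They are also equal exactly when their expansion coefficients agree. By Eqs. (4) and (7),

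$$\mathcal R\mathcal M=\sum_{A,C,D}r_A\,d^{3N-|D|}\,\mathsf{Wg}_{D,C}\,W_C\,\mathcal D_{A\cap D}.$$

Comparing the coefficient of $\mathcal D_B$ with that in $\mathrm{id}=\mathcal D_\Omega$ gives Eq. (8).

(c) If $\mathcal M^{-1}$ exists, it is covariant. By Proposition I it equals $\mathcal R$ for exactly one $r$, and by (b) this $r$ is the only solution. It is real because Eq. (1) has real coefficients. Conversely, a solution gives a left inverse of $\mathcal M$, which is an inverse since the operator space is finite-dimensional. ∎

For a tomographically complete ensemble obeying Eq. (3), the post-processing thus takes the following form.

> 1. Compute the average purities $W_C$ of the prior snapshots.
> 2. Solve $\sum_Ar_A\,d^{|A\cap B|}W_{A\cap B}=d^{2|B|-N}$, one equation for each region $B$.
> 3. Turn each recorded snapshot into $\hat\rho=d^N\sum_Ar_A\hat\sigma_A$. The posterior mean of $\hat\rho$ is $\rho$.

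### B. Shadow Norm and Sample Complexity

Assume Eq. (3) and tomographic completeness. Let $O$ be Hermitian and put $Q=\mathcal M^{-1}[O]=d^N\sum_Ar_AO_A$. Since $\operatorname{Tr}(O\hat\sigma_A)=\operatorname{Tr}(O_A\hat\sigma)$, the single-shot estimate of $\operatorname{Tr}(O\rho)$ is $\hat o=\operatorname{Tr}(O\hat\rho)=\operatorname{Tr}(Q\hat\sigma)$. Its variance is at most its second moment,

$$\|O\|^2_{\mathcal E_{\sigma|\rho}}=d^N\,\mathbb E\,\hat o^2\operatorname{Tr}(\hat\sigma\rho). \tag{9}$$

The averaged shadow norm $\|O\|^2_{\mathcal E_\sigma}$ of Ref. [3] is the mean of Eq. (9) over the states $V\rho V^\dagger$, with $V$ uniform in $\mathrm U(d)^N$. Define $W_{O,A}=\operatorname{Tr}[(\operatorname{Tr}_{\bar A}O)^2]$, which is unchanged by on-site rotations of $O$.

**Proposition III.** *Under these assumptions,*

$$\|O\|^2_{\mathcal E_\sigma}=\sum_Br_B\,d^{|B|-N}W_{O,B}=\sum_{A,B,C,D}v_{A,B,C,D}\,W_{A\cap B\cap C}\,W_{O,D}, \tag{10}$$

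*where $v_{A,B,C,D}=r_Ar_B\,d^{2N+|A\cap B\cap C|-|C|}\,\mathsf{Wg}_{C,D}$ is the coefficient of Ref. [3].*

**Proof.** The mean of $V\rho V^\dagger$ commutes with all on-site unitaries, so it equals $d^{-N}\mathbb 1$. Eqs. (9) and (2) then give

$$\|O\|^2_{\mathcal E_\sigma}=\mathbb E\,\hat o^2=d^{-N}\operatorname{Tr}(Q\,\mathcal M[Q])=d^{-N}\operatorname{Tr}(QO),$$

an identity that also appears as Eq. (A11) of Ref. [15]. Expanding $Q$ and using $\operatorname{Tr}(O_BO)=d^{|B|-N}W_{O,B}$ proves the first equality.

In the fourfold sum, Eq. (1) for the region $B\cap C$ performs the sum over $A$ and yields $d^{-N}G_{B,C}$. What remains is

$$\sum_{B,C,D}r_B\,G_{B,C}\,(G^{-1})_{C,D}\,d^{|D|-N}W_{O,D},$$

which is the single sum. ∎

By Chebyshev's inequality, the mean of $M$ independent estimates errs by $\epsilon$ or more with probability at most $\|O\|^2_{\mathcal E_{\sigma|\rho}}/(M\epsilon^2)$. Hence $M\ge\|O\|^2_{\mathcal E_\sigma}/(\epsilon^2\delta)$ samples make this probability at most $\delta$ on average over the local basis of $\rho$. As in Ref. [3], this is an average guarantee and not a worst-case one.

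### C. A Two-Qudit Example

Take $N=2$ and a locally scrambled ensemble of pure snapshots with mean single-qudit purity $w$. With regions ordered as $\emptyset,\{1\},\{2\},\{1,2\}$, we have $W=(1,w,w,1)$, and Eq. (1) reads

$$\begin{bmatrix}1&1&1&1\\1&dw&1&dw\\1&1&dw&dw\\1&dw&dw&d^2\end{bmatrix}r=\begin{bmatrix}d^{-2}\\1\\1\\d^2\end{bmatrix}.$$

At $w=1/d$ the first two rows contradict each other, so maximally entangled snapshots are not tomographically complete. For $1/d<w\le1$, subtracting rows gives

$$d^2r=(1-2\alpha+\beta,\ \alpha-\beta,\ \alpha-\beta,\ \beta),\qquad\alpha=\frac{d^2-1}{dw-1},\quad\beta=\frac{(d^2-1)^2}{d^2-2dw+1}.$$

For product snapshots, $w=1$, we get $\alpha=d+1$ and $\beta=(d+1)^2$. This is the map $X\mapsto(d+1)X-\mathbb 1\operatorname{Tr}X$ applied on each site. For globally Haar-random snapshots, $w=2d/(d^2+1)$, we get $\alpha=\beta=d^2+1$ and $\hat\rho=(d^2+1)\hat\sigma-\mathbb 1$. Both limits agree with Refs. [2, 3].

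### D. Additional Remarks on Scope and Earlier Proofs

The proof covers the generalized measurements discussed in Ref. [3]. For a measurement with nonzero effects $E_a$, take $\hat\sigma_a=E_a/\operatorname{Tr}E_a$ with prior probability $d^{-N}\operatorname{Tr}E_a$, as in Ref. [15]. Proposition II applies whenever this ensemble obeys Eq. (3). Its proof never uses the normalization of the snapshots or of the prior. It therefore also applies, under Eq. (3), to the convention of Ref. [3], in which $\hat\sigma_a=E_a$ has weight $d^{-N}$.

The route of Ref. [6] to the coefficients has four stages:

1. Pauli strings are eigenoperators of $\mathcal M$ (Theorem 1 there).
2. Strings with the same support share an eigenvalue (Proposition 8).
3. Inclusion–exclusion expresses the eigenvalues through purities (Proposition 2).
4. A second inclusion–exclusion expresses $r$ through their reciprocals (Proposition 9).

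For general $d$, Schur's lemma can replace the first two stages, provided one knows that the support sectors are irreducible and pairwise inequivalent.

In Sec. II A, the evaluation on one product state replaces the first two stages, uniformly in $d$. The one-line identity (5) replaces the last two. Eigenvalues never appear, so nothing has to be converted to them or back.

The Pauli method does extend to ensembles that are only Pauli invariant, which we do not treat. It also yields a closed form for $r$. That formula goes beyond the theorem of Ref. [3], and Appendix A derives it from Eq. (1).

## III. Summary and Discussions

The reconstruction theorem rests on two facts. A covariant map is a combination of partial traces and is fixed by its traces against them. For the measurement channel, those traces are the entanglement feature, up to powers of $d$. Under second-moment local invariance, these facts give the channel. When the channel is invertible, they also give its inverse and the averaged shadow norm.

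Eq. (1) may be convenient in practice too, since its matrix is symmetric and each entry is a single rescaled purity. We have not tested whether it improves the tensor-network solver of Ref. [7], which is based on Eq. (8).

## Appendix A: Closed form of the coefficients

Assume Eq. (3) and define $u_S=\sum_{B\subseteq S}(-1)^{|S\setminus B|}d^{|B|}W_B$. By inclusion–exclusion, $d^{|B|}W_B=\sum_{S\subseteq B}u_S$. By the binomial theorem, $d^{2|B|}=\sum_{S\subseteq B}(d^2-1)^{|S|}$. Thus Eq. (1) says that, for every $B$,

$$\sum_{S\subseteq B}d^Nu_S\sum_{A\supseteq S}r_A=\sum_{S\subseteq B}(d^2-1)^{|S|}.$$

By induction on $|B|$, this holds exactly when the summands agree for every $S$. Hence the ensemble is tomographically complete if and only if no $u_S$ vanishes. In that case inclusion–exclusion gives

$$r_A=d^{-N}\sum_{S\supseteq A}(-1)^{|S\setminus A|}\,\frac{(d^2-1)^{|S|}}{u_S}.$$

For $d=2$ this is the formula of Ref. [6], in the normalization of Refs. [3, 7].

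## Appendix B: State-dependent shadow norm

Ref. [3] reaches Eq. (10) through an expansion of Eq. (9) in three-copy permutations. Sec. II B bypasses that expansion. We record its standard derivation for completeness and claim no simplification of it.

Suppose, in addition to the assumptions of Sec. II B, that $T=\mathbb E\,\hat\sigma^{\otimes3}$ commutes with $V^{\otimes3}$ for all $V\in\mathrm U(d)^N$. Schur–Weyl duality states that an operator on $(\mathbb C^d)^{\otimes3}$ commuting with $V_i^{\otimes3}$ for all $V_i\in\mathrm U(d)$ is a combination of permutations of the three factors (see, e.g., Ref. [16]). Applied on each site, it gives $T=\sum_{g\in S_3^N}t_g\chi_g$, where $\chi_g$ permutes the copies site by site.

Put $\Gamma_{h,g}=\operatorname{Tr}(\chi_h^\dagger\chi_g)$ and let $\mathsf{Wg}^{(3)}$ be its pseudoinverse. Define $W^{(3)}_h=\operatorname{Tr}(\chi_h^\dagger T)=(\Gamma t)_h$, which Ref. [3] labels by $h^{-1}$. The vector $t-\mathsf{Wg}^{(3)}W^{(3)}$ lies in the kernel of the Gram matrix $\Gamma$, so it represents the zero operator. Since Eq. (9) equals $d^N\operatorname{Tr}[(Q\otimes Q\otimes\rho)T]$, we obtain

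$$\|O\|^2_{\mathcal E_{\sigma|\rho}}=d^N\sum_{g,h\in S_3^N}\operatorname{Tr}\big[(Q\otimes Q\otimes\rho)\chi_g\big]\,\mathsf{Wg}^{(3)}_{g,h}\,W^{(3)}_h.$$
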